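\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{statement}{Statement}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Big\lVert #1\Big\rVert}
\newcommand{\R}{\mathbb{R}}

\title{GraB in One Recursion: A Short Convergence Proof\\ for Online Gradient Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Gradient Balancing (GraB) reorders the training examples after every epoch. Lu, Guo and De Sa proved that $T$ steps of it reach the rate $\tilde O(T^{-2/3})$ on smooth non-convex objectives and $\tilde O(T^{-2})$ under the PL condition. Existing proofs control a centered herding error through a second-order recursion and couple it to the drift of the iterates. In this paper, we show that the herding error can be left out. Applied to uncentered gradients, the reordering step contracts the drift itself, and one potential function then gives both rates. The proof has one lemma, uses one smoothness constant instead of three, and covers the original step sizes. It also shows that GraB keeps its rates if the stale mean is removed.
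\end{abstract}

\section{Introduction}
Consider minimizing the average $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ of $n$ differentiable losses on $\R^d$. In its $k$-th epoch, permutation-based SGD picks an order $\sigma_k$ of the examples and runs
\begin{equation}\label{eq:sgd}
w_k^{(t+1)}=w_k^{(t)}-\alpha\nabla f_{\sigma_k(t)}(w_k^{(t)}),\qquad t=1,\dots,n,
\end{equation}
from $w_k^{(1)}=w_k$ to $w_{k+1}=w_k^{(n+1)}$. After $T=nK$ steps, uniformly random orders give the non-convex rate $O(n^{1/3}T^{-2/3})$ \citep{mishchenko}. The main theorem of \citet[Theorem~3]{grab} is that their algorithm GraB removes the factor $n^{1/3}$, and gains a factor $n$ under the Polyak--{\L}ojasiewicz (PL) condition, up to logarithms and with $O(d)$ extra memory.

The proof is much longer than the algorithm. It follows two coupled error sequences through six lemmas, treats the first two epochs separately, and repeats the summations with geometric weights for the PL case. The later framework of \citet{unified} is more modular, but keeps both sequences. This suggests a question:
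\begin{center}\emph{Does the analysis of GraB need a herding error at all?}\end{center}
In this paper, we show that it does not. Our contributions are the following:
\begin{itemize}[nosep,leftmargin=12pt]
\item We bound the error of GraB for every step size $\alpha\le 1/(26nL_{2,\infty})$. This recovers both parts of the original theorem, with a necessary correction to two lower-order constants (Section~\ref{sec:main}).
\item We derive both bounds from one first-order recursion for the drift of the iterates within an epoch. The same recursion covers uncentered balancing and offline herding (Section~\ref{sec:idea}).
\end{itemize}
Appendix~\ref{sec:proofs} contains the complete proofs. They use no outside result other than the quadratic upper bound for smooth functions.

\section{Related Work}
Treating an epoch as one inexact gradient step is standard for shuffling methods \citep{mishchenko}, and \citet{general} relate its error to partial sums of gradient errors. \citet{grab} control these sums with the reordering rule of \citet{harvey} and the online signs of \citet{alweiss}. \citet{cha} extend the PL analysis of the offline variant and prove matching lower bounds. \citet{cdgrab} avoid the stale mean by balancing differences of gradients, and \citet{thinning} reorder by thinning. Closest to our work, and the simplest earlier treatment of GraB itself that we know, is \citet{unified}. They prove a second-order recursion for a centered ``order error'', using a separate drift lemma, and feed it into a general theorem on the smallest gradient norm. We borrow three ideas. Splitting a prefix sum into half a plain sum and half a signed sum is due to \citet{harvey}. Measuring the drift in $\ell_\infty$ and comparing each gradient with its value one epoch earlier is due to \citet{grab}. Keeping the negative step term of the descent inequality, in a potential that serves both the non-convex and the PL case, follows the analyses of PAGE \citep{page} and EF21 \citep{ef21}. What is new here, to our knowledge, is the uncentered recursion of Lemma~\ref{lem:drift}.

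\section{Convergence of GraB from One Smoothness Constant}\label{sec:main}
Algorithm~\ref{alg:grab} restates GraB with gradients and signs indexed by example. We write $\norm{\cdot}$ for the $\ell_2$-norm, assume that $f^*=\inf f$ is finite, and set $F=f(w_1)-f^*$.

\begin{algorithm}[t]
\caption{GraB \citep{grab}}\label{alg:grab}
\begin{algorithmic}[1]
\State \textbf{Input:} order $\sigma_1$, point $w_1$, step size $\alpha$, stale mean $m_1=0$.
\For{$k=1,2,\dots$}
\State Restart \texttt{Balancing} and set $w_k^{(1)}\leftarrow w_k$.
\For{$t=1,\dots,n$}
\State $i\leftarrow\sigma_k(t)$;\quad $g_{k,i}\leftarrow\nabla f_i(w_k^{(t)})$;\quad $w_k^{(t+1)}\leftarrow w_k^{(t)}-\alpha g_{k,i}$.
\State Pass $g_{k,i}-m_k$ to \texttt{Balancing} and receive a sign $\epsilon_{k,i}\in\{-1,+1\}$.
\EndFor
\State $w_{k+1}\leftarrow w_k^{(n+1)}$;\quad $m_{k+1}\leftarrow\frac1n\sum_i g_{k,i}$.
\State $\sigma_{k+1}\leftarrow$ the $+1$ examples in the order $\sigma_k$, then the $-1$ examples in the reverse order.
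\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:smooth}
(\textbf{Smoothness}.) $\norm{\nabla f_i(w)-\nabla f_i(v)}\le M\norm{w-v}_\infty$ for all $i,w,v$.
\end{assumption}
\begin{assumption}\label{as:error}
(\textbf{Bounded Gradient Error}.) $\norm{\nabla f_i(w)-\nabla f(w)}\le\varsigma$ for all $i,w$.
\end{assumption}
\begin{assumption}\label{as:balance}
(\textbf{Balancing Bound}.) On inputs $z_1,\dots,z_n$, the signs returned by \texttt{Balancing} satisfy $\norm{\sum_{j\le t}\epsilon_jz_j}_\infty\le A\max_j\norm{z_j}$ for all $t\le n$.
\end{assumption}
\begin{assumption}\label{as:pl}
(\textbf{PL Condition}.) For some $\mu>0$, $\norm{\nabla f(w)}^2\ge2\mu(f(w)-f^*)$ for all $w$.
\end{assumption}

\textbf{Remarks on the assumptions.}
All four are taken from \citet{grab}, where $M$ is called $L_{2,\infty}$. That paper also assumes smoothness constants $L$ and $L_\infty$, which we do not need. It states Assumption~\ref{as:balance} for inputs in the unit ball and applies it in the rescaled form above. Our argument is deterministic. For a randomized subroutine it holds on the event that the balancing bound is met in each of the $K$ epochs.

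\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:balance}, let $0<\alpha\le 1/(26nM)$ and $G=F+5\alpha^3n^3M^2\varsigma^2$. For every $K\ge1$, Algorithm~\ref{alg:grab} satisfies
\begin{equation}\label{eq:nc}
\frac1K\sum_{k=1}^K\norm{\nabla f(w_k)}^2\le\frac{5G}{2\alpha nK}+6\alpha^2A^2M^2\varsigma^2 .
\end{equation}
If Assumption~\ref{as:pl} holds as well, then
\begin{equation}\label{eq:pl}
f(w_K)-f^*\le\frac54\,G\,e^{-\alpha n\mu(K-1)}+\frac{3\alpha^2A^2M^2\varsigma^2}{\mu}.
\end{equation}
\end{theorem}

Substituting the step sizes of \citet{grab} gives their rates. Below, $F,A,\varsigma$ are positive so that these step sizes are defined, and $W_0$ is the Lambert function.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:smooth}--\ref{as:balance}, fix any cap $0<\bar\alpha\le1/(26nM)$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item If $\alpha=\min\big\{\bar\alpha,\ \sqrt[3]{F/(32nA^2\varsigma^2M^2K)}\big\}$, then
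\[
\frac1K\sum_{k=1}^K\norm{\nabla f(w_k)}^2\le 9R+\frac{\varsigma^2}{K}+\frac{5F}{2\bar\alpha nK},
\qquad R=\sqrt[3]{\frac{A^2\varsigma^2M^2F^2}{n^2K^2}}.
\]
\item Suppose Assumption~\ref{as:pl} holds, and set
\[
B=\frac{A^2M^2\varsigma^2}{\mu^3n^2K^2},\qquad W=W_0\Big(\frac{F+\varsigma^2}{256B}\Big),\qquad \alpha=\min\Big\{\bar\alpha,\frac{2W}{n\mu K}\Big\}.
\]
Whenever $K\ge2$, the second entry attains the minimum and $5\alpha^3n^3M^2\le1$, and hence for all large $K$,
\[
f(w_K)-f^*\le 320BW+12BW^2=\tilde O\Big(\frac{A^2M^2\varsigma^2}{\mu^3n^2K^2}\Big).
\]
\end{enumerate}
\end{corollary}

\textbf{Comparison with the original theorem.}
Theorem~3 of \citet{grab} uses exactly these step sizes, with the respective caps
\[
\bar\alpha_{\rm a}=\min\Big\{\frac1{nL},\frac1{26(n+A)M},\frac1{260nL_\infty}\Big\},\qquad
\bar\alpha_{\rm b}=\min\Big\{\frac1{n\mu},\frac1{nL},\frac1{52(n+A)M},\frac1{520nL_\infty}\Big\}.
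\]
Both are at most $1/(26nM)$. Part~(b) implies the bound $320BW(1+W)$ with which the original proof ends. That proof tacitly uses the last two conditions of part~(b), the second in the stronger form $512\alpha^3n^3M^2\le1$. In the non-convex case the printed bound is, after reading a misprinted $H$ as $A$,
\begin{equation}\label{eq:printed}
11R+\frac{\varsigma^2}{K}+\frac{65F(L+M+L_\infty)}{K}+\frac{8FAM}{nK}.
\end{equation}
With the cap $1/(26nM)$, part~(a) gives $9R+\varsigma^2/K+65FM/K$, which is smaller than~\eqref{eq:printed}. With the cap $\bar\alpha_{\rm a}$, it gives~\eqref{eq:printed} with the constants $(11,65,8)$ replaced by $(9,650,65)$. Neither this change of lower-order constants nor the restriction to large $K$ can be avoided altogether.

\begin{statement}\label{st:constants}
With the cap $\bar\alpha_{\rm a}$, the bound~\eqref{eq:printed} fails on a one-dimensional quadratic. On the same function, the rate $\tilde O(B)$ does not hold uniformly in $\varsigma$ at a fixed $K$.
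\end{statement}

\section{Tracking the Drift without Centering}\label{sec:idea}
\begin{table}[t]
\centering
\caption{Structure of the convergence proofs for Algorithm~\ref{alg:grab}.}\label{tab:proofs}
\begin{tabular}{lccc}
\toprule
& Centered herding error & Order of error recursion & Smoothness constants\\
\midrule
\citet{grab} & tracked & 2 & $L,\ L_\infty,\ L_{2,\infty}$\\
\citet{unified} & tracked & 2 & $L,\ L_\infty,\ L_{2,\infty}$\\
This paper & not used & 1 & $L_{2,\infty}$\\
\bottomrule
\end{tabular}
\end{table}

Two features of GraB account for most of the length of earlier proofs (Table~\ref{tab:proofs}).
\begin{itemize}[nosep,leftmargin=12pt]
\item \textbf{Challenge I.} Reordering is known to shrink prefix sums of vectors that sum to zero, while descent depends on how far the iterates drift. Each quantity has to be bounded by the other.
\item \textbf{Challenge II.} The center $m_k$ is stale. Showing that it is close to the current mean brings a further epoch into every estimate.
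\end{itemize}
We avoid both by never asking for centered vectors. By~\eqref{eq:sgd}, the drift \emph{is} the largest prefix sum of the raw gradients, times $\alpha$. Reordering halves this sum, up to a balancing term and multiples of $\alpha n\norm{m_k}$ and $\alpha n\norm{m_{k+1}}$. These last two quantities are the lengths of the steps $w_k-w_{k-1}$ and $w_{k+1}-w_k$, and the descent inequality has a negative term that pays for them. So the accuracy of $m_k$ never has to be estimated.

\textbf{On the stale mean.}
If \texttt{Balancing} receives $g_{k,i}$ in place of $g_{k,i}-m_k$, then the one estimate involving its inputs, \eqref{eq:signed} below, holds even without the $m_k$ terms. Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} are therefore true for uncentered GraB as well.

\textbf{On offline herding.}
Suppose instead that $\sigma_{k+1}$ keeps all prefix sums of the vectors $g_{k,i}-m_{k+1}$ within $H\max_i\norm{g_{k,i}-m_{k+1}}$ in $\ell_\infty$. We may assume $H\le n$. In the notation of Appendix~\ref{sec:proofs}, the left side of~\eqref{eq:reorder} is then at most $\alpha MH(\varsigma+2e_k)+\theta\norm{m_{k+1}}$. This implies~\eqref{eq:reorder} with $A=2H$, and the order enters the proof nowhere else. Hence the rates of \citet[Theorem~1]{grab} follow too, for $\alpha\le1/(26nM)$.

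\section{Conclusion}
In this paper, we derive both convergence rates of GraB from one contraction of the within-epoch drift and one potential function. The argument shows that the gain over random reshuffling comes from balancing and reordering alone. Centering is not needed for these worst-case rates, although it may still help in practice.

\appendix
\section{Theoretical Analysis}\label{sec:proofs}
Write $\eta=\alpha n$, $\theta=\eta M\le\frac1{26}$ and $\beta=\alpha AM\varsigma$, so that $w_{k+1}=w_k-\eta m_{k+1}$. Any signs satisfy Assumption~\ref{as:balance} with the constant $n$, and the bounds of Theorem~\ref{thm:main} increase with $A$. In proving that theorem we may thus assume $A\le n$, that is, $\alpha AM\le\theta$.

A \emph{prefix} of an order $\sigma$ is a set $\{\sigma(1),\dots,\sigma(t)\}$ with $0\le t\le n$. The scaled drift of epoch $k$ is
\[
e_k=M\max_{1\le t\le n+1}\norm{w_k^{(t)}-w_k}_\infty
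=\alpha M\max_{S\text{ prefix of }\sigma_k}\Norm{\sum_{i\in S}g_{k,i}}_\infty .
\]
Assumption~\ref{as:smooth}, followed by averaging over $i$, gives
\begin{equation}\label{eq:basic}
\norm{g_{k,i}-\nabla f_i(w_k)}\le e_k,\qquad \norm{m_{k+1}-\nabla f(w_k)}\le e_k .
\end{equation}
Since $\norm{\cdot}_\infty\le\norm{\cdot}$, the function $f$ is $M$-smooth in $\ell_2$, so $f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\frac M2\norm u^2$. Taking $u=-\nabla f(w)/M$ gives $\norm{\nabla f(w)}^2\le2M(f(w)-f^*)$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The quadratic upper bound with $u=-\eta m_{k+1}$ gives the first line below. Expanding $\norm{m_{k+1}-\nabla f(w_k)}^2\le e_k^2$ gives the second:
\begin{align}
\tfrac2\eta\big(f(w_{k+1})-f(w_k)\big)&\le-2\langle\nabla f(w_k),m_{k+1}\rangle+\theta\norm{m_{k+1}}^2\nonumber\\
&\le e_k^2-\norm{\nabla f(w_k)}^2-\tfrac{25}{26}\norm{m_{k+1}}^2.\label{eq:descent}
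\end{align}
Lemma~\ref{lem:drift} bounds $e_{k+1}$ by an average of $e_k$, $\norm{m_{k+1}}$, $\norm{m_k}$ and $2\beta$, because $16+\frac32+1+\frac{13}2=25$. By convexity of the square,
\begin{equation}\label{eq:square}
25e_{k+1}^2\le16e_k^2+\tfrac32\norm{m_{k+1}}^2+\norm{m_k}^2+26\beta^2 .
\end{equation}
Define the potential
\[
V_k=\tfrac2\eta\big(f(w_k)-f^*\big)+5e_k^2+\tfrac12\norm{m_k}^2\ \ge0 .
\]
Add one fifth of~\eqref{eq:square} to~\eqref{eq:descent}. The terms in $m_{k+1}$ can be dropped since $\frac3{10}+\frac12\le\frac{25}{26}$, leaving
\begin{equation}\label{eq:potential}
V_{k+1}\le\tfrac2\eta\big(f(w_k)-f^*\big)+\tfrac{21}5e_k^2+\tfrac15\norm{m_k}^2-\norm{\nabla f(w_k)}^2+6\beta^2 .
\end{equation}
At the start $m_1=0$, and Lemma~\ref{lem:drift} gives $5e_1^2\le11\theta^2(\varsigma^2+2MF)$. Hence
\[
\eta V_1\le(2+22\theta^3)F+11\eta\theta^2\varsigma^2\le\tfrac52G.
\]

\emph{Non-convex case.} By~\eqref{eq:potential}, $\norm{\nabla f(w_k)}^2\le V_k-V_{k+1}+6\beta^2$. Averaging over $k\le K$ proves~\eqref{eq:nc}.

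\emph{PL case.} A constant $f$ needs no proof. Otherwise $\norm{\nabla f}^2\le2M(f-f^*)$ forces $\mu\le M$, so $\eta\mu\le\frac1{26}$. Then $\frac{21}5\le5(1-\eta\mu)$ and $\frac15\le\frac12(1-\eta\mu)$, and Assumption~\ref{as:pl} turns~\eqref{eq:potential} into
\[
V_{k+1}\le(1-\eta\mu)V_k+6\beta^2 .
\]
Therefore $V_K\le e^{-\eta\mu(K-1)}V_1+6\beta^2/(\eta\mu)$, and $f(w_K)-f^*\le\frac\eta2V_K$ proves~\eqref{eq:pl}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
(a) Let $\alpha_0$ be the cube root in the step size. Use $1/\alpha\le1/\alpha_0+1/\bar\alpha$, $\alpha\le\alpha_0$ and $\frac{25}2\theta^2\le1$. The right side of~\eqref{eq:nc} is then at most
\[
\big(\tfrac52\cdot32^{1/3}+6\cdot32^{-2/3}\big)R+\frac{\varsigma^2}K+\frac{5F}{2\bar\alpha nK},
\]
and the coefficient of $R$ is below $9$.

(b) The conditions give $G\le F+\varsigma^2$ and $\alpha n\mu(K-1)\ge W$. By the definition of $W_0$, $(F+\varsigma^2)e^{-W}=256BW$. So the two terms of~\eqref{eq:pl} are at most $320BW$ and $12BW^2$. The conditions hold for large $K$ because $W=O(\log K)$.
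\end{proof}

\subsection{Details of Statement~\ref{st:constants}}
\begin{proof}
Take $d=1$, $f_i(w)=w^2/2$ and $w_1\ne0$, so that $L=M=L_\infty=\mu=1$ and every $\varsigma>0$ is admissible. Signing each input against the running sum gives $A=1$. For fixed $K$ and small $\varsigma$ the step size is $\bar\alpha_{\rm a}=1/(260n)$, and
\[
\sum_{k\ge1}\norm{\nabla f(w_k)}^2=\frac{2F}{1-(1-\alpha)^{2n}}\ge\frac{F}{\alpha n}=260F.
\]
As $\varsigma\to0$, however, $K$ times~\eqref{eq:printed} tends to $(195+8/n)F\le203F$. So the bound fails if $K$ is first taken large and $\varsigma$ then small. In the PL case, for fixed $K$ and small $\varsigma$ the step size is $\bar\alpha_{\rm b}$. Then $f(w_K)$ is a fixed positive number, while $B$ times any power of $\log(1/\varsigma)$ tends to zero.
\end{proof}

\subsection{Technical Lemma}
\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:smooth}--\ref{as:balance}, with $\theta\le\frac1{26}$ and $A\le n$, we have $e_1\le\frac{26}{25}\theta\big(\varsigma+\norm{\nabla f(w_1)}\big)$ and, for all $k\ge1$,
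\[
25e_{k+1}\le16e_k+\tfrac32\norm{m_{k+1}}+\norm{m_k}+13\beta .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:basic} and Assumption~\ref{as:error}, $e_1\le\theta\max_i\norm{g_{1,i}}\le\theta(e_1+\varsigma+\norm{\nabla f(w_1)})$, which is the first claim. The second takes three steps.

\emph{Balancing.} The same two facts give $\norm{g_{k,i}-m_{k+1}}\le\varsigma+2e_k$. Each input $g_{k,i}-m_k$ of \texttt{Balancing} thus has norm at most $\varsigma+2e_k+\norm{m_{k+1}}+\norm{m_k}$. Adding $m_k$ back to the inputs changes a signed sum by at most $n\norm{m_k}$. Since $\alpha AM\le\theta$, every prefix $S$ of $\sigma_k$ satisfies
\begin{equation}\label{eq:signed}
\alpha M\Norm{\sum_{i\in S}\epsilon_{k,i}g_{k,i}}_\infty\le\beta+\theta\big(2e_k+\norm{m_{k+1}}+2\norm{m_k}\big).
\end{equation}

\emph{Reordering.} Let $S'$ be a prefix of $\sigma_{k+1}$. By construction, there is a prefix $S$ of $\sigma_k$ such that either $S'$ is the set of $+1$ examples in $S$, or the complement of $S'$ is the set of $-1$ examples in $S$. Accordingly, $\sum_{i\in S'}g_{k,i}$ equals
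\[
\frac12\sum_{i\in S}(1+\epsilon_{k,i})g_{k,i}\qquad\text{or}\qquad nm_{k+1}-\frac12\sum_{i\in S}(1-\epsilon_{k,i})g_{k,i}.
\]
In both cases, the definition of $e_k$ and~\eqref{eq:signed} give
\begin{equation}\label{eq:reorder}
\alpha M\Norm{\sum_{i\in S'}g_{k,i}}_\infty\le\frac{e_k+\beta}2+\theta\big(e_k+\tfrac32\norm{m_{k+1}}+\norm{m_k}\big).
\end{equation}

\emph{Staleness.} Join the points at which $g_{k+1,i}$ and $g_{k,i}$ are evaluated by a path through $w_{k+1}$ and $w_k$. Assumption~\ref{as:smooth} then gives $\norm{g_{k+1,i}-g_{k,i}}\le e_{k+1}+2e_k$. Replacing $g_{k,i}$ by $g_{k+1,i}$ in~\eqref{eq:reorder} therefore costs at most $\theta(e_{k+1}+2e_k)$. Maximizing over $S'$,
\[
e_{k+1}\le\frac{e_k+\beta}2+\frac1{26}\big(e_{k+1}+3e_k+\tfrac32\norm{m_{k+1}}+\norm{m_k}\big).
\]
Multiplying by $26$ gives the second claim.
\end{proof}

\end{document}
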